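\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\title{The Limiting Spectrum of Line-of-Sight MIMO Channels\\ between Distant Clusters at Critical Node Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two square clusters of area $A$, a distance $d\gg\sqrt A$ apart, are linked at wavelength $\lambda$ by about $m=A/\lambda d$ spatial modes. We find the limiting eigenvalue distribution of the line-of-sight channel when each cluster holds $n$ independent, uniformly placed nodes and $n/m$ has a positive finite limit. The answer depends on one more parameter, $\tau=\lim A^{3/2}/\lambda d^2$. For finite $\tau$, it is given by a fixed-point equation built on a homogenization problem for Poisson sampling. For $\tau=\infty$, it is the law of a product of two Gaussian matrices, and the mutual information is strictly larger at every SNR. The random Fourier matrix proposed by Desgroseilliers, L\'ev\^eque and Preissmann as a substitute for the channel has the correct limit if and only if $\tau=0$. For every $\tau$, the high-SNR slope of the limiting mutual information corresponds to $\min(n,m)$ degrees of freedom.
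\end{abstract}

\section{Introduction}
This paper determines the limiting spectrum of the line-of-sight channel matrix $H$ with entries
\begin{equation}\label{eq:los}
h_{jk}=\frac{e^{2\pi i r_{jk}/\lambda}}{r_{jk}}
\end{equation}
between two distant clusters of randomly placed nodes, when nodes and spatial modes are comparable in number. Here $\lambda$ is the wavelength and $r_{jk}$ is the distance from transmitter $k$ to receiver $j$. For i.i.d.\ fading, the Marchenko--Pastur law gives the exact capacity per antenna \cite{T99}. That theory does not apply to \eqref{eq:los}, whose $n^2$ entries are functions of only $2n$ random points.

Wave propagation limits the number of streams that such a channel can carry \cite{FMM09}. For two squares of area $A$ at distance $\sqrt A\le d\le A/\lambda$, with $n$ nodes each, it is known from \cite{LC12,OLT13} that
\begin{equation}\label{eq:min}
\min(n,m),\qquad m=A/\lambda d,
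\end{equation}
degrees of freedom are achievable up to a logarithmic factor. Desgroseilliers, L\'ev\^eque and Preissmann \cite{DLP13} proposed to replace $H$ by the matrix $G$ with entries
\begin{equation}\label{eq:G}
g_{jk}=e^{-2\pi i m y_jz_k},
\end{equation}
where the $y_j$ and $z_k$ are independent and uniform on $[0,1]$. For $m\gg\sqrt n$, they proved an upper bound for $G$ that matches \eqref{eq:min} up to a logarithm. They left open whether the spectra of $H$ and $G$ are close. Bonami and Karoui \cite{BK17} later obtained sharp asymptotics for $G$ when $n/m\to\infty$. In that regime the clusters behave like continuous apertures, for which see \cite{PL22,G24}.

We treat the critical regime $n\asymp m$, where neither term of \eqref{eq:min} dominates and the randomness of the positions does not average out. The closest rigorous results we know concern Vandermonde matrices \cite{RD09,TW11}, in which one of the two arrays is regular. Otherwise, independence is usually postulated, as in the product models of \cite{M02,HCD11} and in the approximation of \cite{SG10} for wave matrices. For $n\asymp m$ and $d\gg\sqrt A$, we prove the following.
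\begin{itemize}
\item The spectra of $H$ and $G$ converge to members of one family of laws, indexed by the limits of $n/m$ and $A^{3/2}/\lambda d^2$ (Theorem~\ref{thm:law}).
\item Every law of the family gives the degrees of freedom \eqref{eq:min}, with no logarithmic or constant loss (Theorem~\ref{thm:dof}).
\item The limit for $H$ is that of $G$ exactly when $d\gg A^{3/4}/\sqrt\lambda$. It is that of the Gaussian product model exactly when $d\ll A^{3/4}/\sqrt\lambda$ (Theorem~\ref{thm:comp}).
\end{itemize}

The main difficulty is the case of bounded $A^{3/2}/\lambda d^2$, which includes $G$. There, a positive fraction of the nodes have a neighbor with a strongly correlated channel. We factor the channel into two independent band matrices separated by a Fourier matrix. The two sides turn out to be free over an algebra of functions of two variables, and the local correlations enter through a cell problem.

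The freeness argument extends the one for diagonal matrices in \cite{TCSV10,AF14}. Freeness over an algebra of functions was brought to random matrices in \cite{S96}. Our fixed-point equation is an instance of operator-valued subordination \cite{BSTV15}, which we derive directly by adapting Haagerup's use of centered resolvents \cite{H97}. The cell problem has the form familiar from homogenization \cite{JKO94}. The remaining case uses an interpolation in the style of \cite{G03}.

\section{Spectrum and spatial degrees of freedom}\label{sec:spec}
We keep the geometry of \cite{DLP13}. Receiver $j$ has coordinates $(x_j,y_j)$ and transmitter $k$ has coordinates $(w_k,z_k)$, all independent and uniform on $[0,1]$, and
$$
r_{jk}=\sqrt{(d+\sqrt A\,(x_j+w_k))^2+A\,(y_j-z_k)^2},\qquad 1\le j,k\le n .
$$
The parameters $A,d,\lambda$ may depend on $n$ in any way compatible with {\em two assumptions}:

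\smallskip
1) $n/m\to\rho\in(0,\infty)$ and $\eps:=\sqrt A/d\to0$.

2) $m\eps=A^{3/2}/\lambda d^2\to\tau\in[0,\infty]$.
\smallskip

The noise has unit variance and each node has power $\gamma d^2/n$, so that $\gamma$ is asymptotically the received SNR. The power used in \cite{DLP13} corresponds to $\gamma=1+o(1)$. The mutual information with independent Gaussian inputs and the capacity with full cooperation are
$$
I_n(\gamma)=\log\det\Big(I+\frac{\gamma d^2}nHH^*\Big),\qquad
C_n(\gamma)=\max_{Q\ge0,\ Q_{kk}\le\gamma d^2/n}\log\det(I+HQH^*).
$$
Relaxing to a total power constraint and using $1+q\xi\le(1+\gamma\xi)(1+q/\gamma)$ on each eigenmode gives
\begin{equation}\label{eq:sand}
I_n(\gamma)\le C_n(\gamma)\le I_n(\gamma)+n\log2 .
\end{equation}
Let $\sigma_n$ be the empirical eigenvalue distribution of $d^2HH^*/n$.

For finite $\tau$, the limit is described by the following cell problem. Let $\{(t_k,w_k)\}$ be a Poisson process of intensity $\rho$ on $\mathbb R\times[0,1]$. For $z\in[0,1]$, define unit vectors of $L^2[0,1]$ by
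$$
e^z_{t,w}(y)=\exp\big(-2\pi ity-\pi i\tau w(y-z)^2\big),\qquad e_k=e^z_{t_k,w_k}.
$$
A {\em profile} is a measurable function on $[0,1]^2$, defined up to null sets, that lies between two positive constants. We write $\check u(y,z)=u^\vee(y,z)=u(z,y)$. For a profile $u$, define $\cS[u]$ by requiring that, for all $f\in L^2[0,1]$,
\begin{equation}\label{eq:cell}
\rho\int_0^1\cS[u](y,z)\,|f(y)|^2dy=\inf_{\EE g=0}\ \EE\bigg[\int_0^1\frac{|g(y)|^2}{u(y,z)}\,dy+\sum_k|\langle e_k,f+g\rangle|^2\bigg].
\end{equation}
The infimum is over square-integrable random elements $g$ of $L^2[0,1]$. Lemma~\ref{lem:local} shows that $\cS[u]$ is a well-defined profile.

\begin{thm}\label{thm:law}
Under assumptions 1) and 2), $\sigma_n$ converges weakly in probability to a deterministic law $\sigma_{\rho,\tau}$. For every $\gamma>0$,
$$
\frac1nI_n(\gamma)\to\cI_{\rho,\tau}(\gamma):=\int\log(1+\gamma\xi)\,d\sigma_{\rho,\tau}(\xi)
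$$
in probability. The law is determined by
\begin{equation}\label{eq:law}
\int\frac{\gamma\xi}{1+\gamma\xi}\,d\sigma_{\rho,\tau}(\xi)=\int_0^1\!\!\int_0^1\frac{\gamma\,s(y,z)\,s(z,y)}{1+\gamma\rho\,s(y,z)\,s(z,y)}\,dy\,dz,\qquad\gamma>0,
\end{equation}
where $s$ depends on $\gamma$ as follows.

(a) If $\tau<\infty$, then $s$ is the unique profile satisfying $s=\cS[\gamma\check s]$.

(b) If $\tau=\infty$, then $s$ is the unique constant in $(0,1)$ satisfying $1-s=\gamma s^2/(1+\gamma\rho s^2)$. With $\psi(s)=s-1-\log s$,
$$
\cI_{\rho,\infty}(\gamma)=2\psi(s)+\rho^{-1}\log(1+\gamma\rho s^2).
$$
Moreover, if $n/m\to\rho$, the eigenvalue distribution of $GG^*/n$ converges weakly in probability to $\sigma_{\rho,0}$.
\end{thm}

The law in (b) is that of the Rayleigh product channel with $m$ scatterers, a product of $n\times m$ and $m\times n$ Gaussian matrices \cite{M02,HCD11}. Here it arises without any scattering.

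\begin{thm}\label{thm:dof}
For all $\rho\in(0,\infty)$ and $\tau\in[0,\infty]$,
$$
\lim_{\gamma\to\infty}\frac{\cI_{\rho,\tau}(\gamma)}{\log\gamma}=\sigma_{\rho,\tau}\big((0,\infty)\big)=\min(1,1/\rho).
$$
\end{thm}

Thus, when first $n$ and then the SNR tend to infinity, there are $(1+o(1))\min(n,m)$ degrees of freedom. By \eqref{eq:sand}, this holds with or without cooperation between the transmitters. We now prove the two theorems. Inner products are antilinear in the first argument.

\medskip
{\em Reductions.}
Let $\Psi(\xi)$ be $\gamma\xi/(1+\gamma\xi)$ or $\log(1+\gamma\xi)$, and consider $\frac1n\tr\Psi(XX^*/n)$ for a matrix $X$ with $O(n)$ rows and columns. Since $\Psi(\xi^2)$ is Lipschitz, the Hoffman--Wielandt inequality shows that replacing $X$ by $X'$ changes this quantity by $O(\|X-X'\|_{HS}/n)$. Adding or deleting a row or column with bounded entries changes it by $O(1/n)$.

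In our model it therefore has variance $O(1/n)$, by the Efron--Stein inequality. The first moments of $\sigma_n$ are bounded, and either family of test functions determines a law. Hence it suffices to find the limit of the mean, for one choice of $\Psi$ and all $\gamma$. In doing so, we may replace each cluster by a Poisson process with $n+o(n)$ points on average.

We have $r_{jk}/\lambda=(d+\sqrt A(x_j+w_k))/\lambda+m\phi_\eps(x_j+w_k,y_j-z_k)$, where
\begin{equation}\label{eq:phi}
\phi_\eps(a,b)=\frac{b^2}{1+\eps a+\sqrt{(1+\eps a)^2+\eps^2b^2}}=\frac{b^2}2(1-\eps a)+O(\eps^2).
\end{equation}
Phases attached to a row or a column do not affect singular values, and $d/r_{jk}=1+O(\eps)$. So $dH$ may be replaced by the matrix of samples of
$$
K(x,y;w,z)=e^{2\pi im\phi_\eps(x+w,\,y-z)}.
$$
If $\tau<\infty$, then $m\eps^2\to0$, and by \eqref{eq:phi} we may further replace $K$ by
\begin{equation}\label{eq:fres}
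e^{-2\pi imyz-\pi i\tau(x+w)(y-z)^2}=e^{2\pi imyz}\;e^z_{mz,w}(y)\;e^y_{my,x}(z).
\end{equation}
For $\tau=0$ this is the kernel of $G$, so the last assertion of Theorem~\ref{thm:law} follows from the proof of (a). In \eqref{eq:fres} we may take $m$ to be an integer, because stretching $y$ by $m/\lfloor m\rfloor$ pushes only $O(1)$ nodes out of the square on average.

\medskip
{\em The local operator.}
Let $\tau<\infty$. We use standard facts on a von Neumann algebra with a faithful normal tracial state \cite{N74,SS08}. Its closed, densely defined affiliated operators form a $*$-algebra, in which sums and products are continuous for convergence in measure. The $L^j$ norms defined by the trace satisfy H\"older's inequality and interpolation.

Let $\chi_p(y)=e^{-2\pi ipy}$, $p\in\mathbb Z$. Let $\mathcal N$ be the algebra of bounded measurable fields $X=(X_z)$ of operators on $L^2[0,1]$ that depend on the Poisson process covariantly: translating the process by $1$ conjugates $X_z$ by $\chi_1$. By stationarity,
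$$
\varphi(X)=\int_0^1\EE\langle\chi_0,X_z\chi_0\rangle\,dz
$$
is a faithful normal trace on $\mathcal N$. Also $\EE X_z$ commutes with $\chi_1$, so it is a multiplication operator. Thus $\EE$ maps $\mathcal N$ onto the commutative algebra $\cB=L^\infty([0,1]^2)$.

Let $S=\sum_ke_ke_k^*$ be the positive operator of the closed form $f\mapsto\sum_k|\langle e_k,f\rangle|^2$. Plancherel's theorem gives $\iint e^z_{t,w}(e^z_{t,w})^*\,dt\,dw=I$. Hence the form is densely defined, $S$ is affiliated with $\mathcal N$, and $\EE S=\rho$.

\begin{lem}\label{lem:local}
(i) All moments $\varphi(S^j)$ are finite, $\EE(S-\rho)^2=\EE(S-\rho)^3=\rho$, and
$$
\varphi\big((S-\rho)^4\big)=\rho+2\rho^2+\rho^2\,\Xi(\tau),\qquad
\Xi(\tau)=\iint(1-|a|-|b|)_+\Big(\frac{\sin\pi\tau ab}{\pi\tau ab}\Big)^2da\,db .
$$
(ii) For every profile $u$, \eqref{eq:cell} defines a profile $\cS[u]\le1$, which is nonincreasing in $u$. The operator $P=(1+u^{1/2}Su^{1/2})^{-1}$ satisfies
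\begin{equation}\label{eq:EP}
\EE P=\frac1{1+\rho u\,\cS[u]},
\end{equation}
and $\EE[P(1-P)]$ is bounded below by a positive constant.
\end{lem}

\begin{proof}
(i) Let $N_l$ count the points with $t_k\in[l,l+1)$. Define $V_l\ge0$ by letting $\langle f,V_lf\rangle$ be the squared Sobolev $H^2$ norm of $(t,w)\mapsto\langle e^z_{t,w},f\rangle$ on $[l,l+1]\times[0,1]$. Sobolev's inequality gives $S\le C\sum_lN_lV_l$, and Plancherel's theorem gives $\sum_lV_l\le C$. The map sending a stationary sequence $(N_l)$ to $\sum_lN_lV_l$ is then bounded on $L^1$ and on $L^\infty$, hence on every $L^j$. So $\varphi(S^j)<\infty$.

The operator $S-\rho$ is a compensated Poisson integral. Its $j$-th moment is a sum over the partitions of $\{1,\dots,j\}$ without singletons, with one integration and one factor $\rho$ per block. To justify the expansion, multiply the $e_k$ by a smooth cutoff in $y$, which makes all integrals converge absolutely, and then let the cutoff increase to $1$. A non-crossing partition contributes $\rho$ to the power of its number of blocks. The only crossing partition for $j\le4$ is $\{1,3\}\{2,4\}$. By Plancherel's theorem, its contribution to the trace is
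$$
\rho^2\iiint|\langle e^z_{0,w},e^z_{t,w'}\rangle|^4\,dt\,dw\,dw'=\rho^2\iint(1-|a|-|b|)_+\Big|\int_0^1e^{2\pi i\tau wab}dw\Big|^2da\,db .
$$

(ii) Fix $z$ and let $X=u^{-1}+S$. The multiplication operator $\EE X^{-1}$ is at least $(u^{-1}+\rho)^{-1}$, so it is invertible. Completing the square shows that the minimum of $\EE\|X^{1/2}f'\|^2$ over random $f'$ with mean $f$ is $\langle f,(\EE X^{-1})^{-1}f\rangle$, attained at $f'=X^{-1}(\EE X^{-1})^{-1}f$. Writing $f'=f+g$ gives \eqref{eq:cell} with $\rho\,\cS[u]=(\EE X^{-1})^{-1}-u^{-1}$, which is \eqref{eq:EP}. Monotonicity is clear from \eqref{eq:cell}, and $g=0$ gives $\cS[u]\le1$.

Put $S_u=u^{1/2}Su^{1/2}$. Then $\EE S_u=\rho u$ and $\EE S_u^2\le\|u\|_\infty(\rho^2+\rho)u$. For every $L>0$,
$$
P(1-P)=S_u(1+S_u)^{-2}\ge(S_u-S_u^2/L)/(1+L)^2 .
$$
A large $L$ gives the lower bound on $\EE[P(1-P)]$. It also bounds $1-\EE P$, and hence $\cS[u]$, from below.
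\end{proof}

{\em Band matrices and freeness.}
For an integer $R$, let $e_k^R=\sum_{|p-t_k|\le R}\langle\chi_p,e_k\rangle\chi_p$. Since $|\langle\chi_p,e_k\rangle|\le C/(1+|p-t_k|)$, the Hausdorff--Young inequality gives
\begin{equation}\label{eq:HY}
\|e_k-e_k^R\|_{L^4}\le CR^{-1/4}.
\end{equation}
Discard all points lying in intervals $[l,l+1)$ with $N_l>R$, and let $S_R=\sum_k e_k^R(e_k^R)^*$ over the remaining ones. This operator is bounded and banded. If $e_k^R$ is read as $0$ for a discarded point, then $\EE\sum_{0\le t_k<1}\|e_k-e_k^R\|^2\to0$. By the Cauchy--Schwarz inequality, $S_R\to S$ in $L^1(\varphi)$.

Now take the points $(mz_k,w_k)$ and $(my_j,x_j)$ to be independent Poisson processes of intensity $\rho$ on $[0,m]\times[0,1]$. Truncate the last two factors of \eqref{eq:fres} in the same way, and also discard the points within $R+1$ of $0$ or $m$. By \eqref{eq:HY} and H\"older's inequality, the effect on the mean spectral statistics tends to zero as $n\to\infty$ and then $R\to\infty$.

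Let $\mathbf U$ and $\mathbf U'$ be the matrices with $m$ rows whose columns are the truncated coefficient vectors of the transmitters and of the receivers. Let $F_{qp}=m^{-1/2}e^{-2\pi ipq/m}$. Because
$$
myz-py-qz=-\frac{pq}m+\frac{(p-mz)(q-my)}m,
$$
the truncated channel equals $\sqrt m\,\mathbf U'^{\top}F\,\mathbf U$ up to $O_R(1/m)$ in each entry. The nonzero eigenvalues to be studied are therefore those of $\frac mn\mathbf S_R\mathbf S'_R$, where
$$
\mathbf S_R=\mathbf U\mathbf U^*,\qquad\mathbf S_R'=J(\mathbf U'\mathbf U'^*),\qquad J(X)=F^*\overline XF .
$$

Fix a free ultrafilter on the values of $n$. Let $\mathcal M$ be the tracial ultraproduct of the algebras of bounded random $m\times m$ matrices. It consists of the norm-bounded sequences, with trace $\varphi(X)=\lim\frac1m\EE\tr X$, modulo the sequences with $\varphi(X^*X)=0$. It is a von Neumann algebra.

Let $\mathbf Z=\operatorname{diag}(e^{2\pi ip/m})$, and let $\mathbf Y=F^*\mathbf ZF$ be the cyclic shift $\chi_p\mapsto\chi_{p-1}$. In $\mathcal M$ these unitaries commute, and $\varphi(\mathbf Y^a\mathbf Z^b)=0$ unless $a=b=0$. So they generate a copy of $\cB$, with $\mathbf Y=e^{2\pi iy}$ and $\mathbf Z=e^{2\pi iz}$. Let $E$ be the trace-preserving conditional expectation onto it.

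Consider a word $\mathbf X$ in the $\mathbf S_R$, $\mathbf Y^{\pm1}$ and $\mathbf Z^{\pm1}$, and the same word $X$ in $S_R$, $e^{\pm2\pi iy}$ and $e^{\pm2\pi iz}$. Build both from the same Poisson process. For all but $O(1)$ indices $p$, column $p$ of $\mathbf X$ agrees with column $p$ of $X_{p/m}$ up to $O(1/m)$. Indeed, both are banded and the coefficients are Lipschitz in $z$. Hence the sequence $\EE\mathbf X$ represents the element $\EE X$ of $\cB$.

It follows that $X\mapsto\mathbf X$ preserves the trace. It extends to an embedding into $\mathcal M$ of the von Neumann algebra generated by $\cB$ and the $S_R$, under which $\EE$ becomes $E$. Call the image $\mathcal A$, and regard $S$ as affiliated with it. The receivers give in the same way an algebra $\mathcal A'$ and an operator $S'=\lim_R\mathbf S'_R$. As $J(\mathbf Z)=\mathbf Y^*$ and $J(\mathbf Y)=\mathbf Z^*$, the map $J$ acts on real functions by $u\mapsto\check u$. Statements about $S$ thus hold for $S'$ with $y$ and $z$ exchanged.

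Put $c=\gamma/\rho$. As $R\to\infty$, $\mathbf S_R^{1/2}\mathbf S_R'\mathbf S_R^{1/2}$ converges in measure to $S^{1/2}S'S^{1/2}$. Along the ultrafilter, we obtain
\begin{equation}\label{eq:ultra}
\lim\EE\int\frac{\gamma\xi}{1+\gamma\xi}\,d\sigma_n=\frac1\rho\Big(1-\varphi\big((1+cS^{1/2}S'S^{1/2})^{-1}\big)\Big)=\frac1\rho\Big(1-\varphi\big((1+cSS')^{-1}\big)\Big).
\end{equation}
The second equality is cyclicity of the trace, which applies because $S,S'\in L^2$.

\begin{lem}\label{lem:free}
$\mathcal A$ and $\mathcal A'$ are free over $\cB$. That is, $E(X_1\cdots X_j)=0$ whenever the $X_i$ come alternately from $\mathcal A$ and $\mathcal A'$ and all $EX_i=0$.
\end{lem}

\begin{proof}
By Kaplansky's density theorem, we may take the factors to be polynomials in the generators. Subtracting null sequences, we may assume that their matrices have mean exactly zero. Consider
$$
\frac1m\EE\tr\big(X_1F^*X_1'F\cdots X_jF^*X_j'F\big),
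$$
where the $X_i$ depend on the transmitters and the $X_i'$ on the receivers. All these matrices are bounded and cyclically banded, and row $p$ depends only on the Poisson points within a bounded distance of $p$.

Expand the trace. A term vanishes unless each of the $j$ row indices of the $X_i$ is within a bounded distance of another one. This leaves $O(m^{j/2})$ choices, and the same is true for the $X_i'$. Each term contains $2j$ entries of modulus $m^{-1/2}$. So the expression is $O(1/m)$.

Thus alternating centered words of even length have trace zero. For a word of odd length, move the last factor next to the first, split their product into its image under $E$ and a centered part, and use induction. Finally, any $b\in\cB$ can be absorbed into $X_1$, so that $\varphi(bX_1\cdots X_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Let $\Phi(u)=\gamma\,\cS[u]^\vee$ and $s_0=\operatorname{ess\,inf}\cS[\gamma]>0$. By Lemma~\ref{lem:local}, $\Phi$ is an order-reversing map of the complete lattice $\{\gamma s_0\le u\le\gamma\}\subset\cB$ into itself. By Tarski's theorem, the order-preserving map $\Phi\circ\Phi$ has a fixed point.

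Let $u$ be any profile fixed by $\Phi\circ\Phi$. Put $v=\gamma\cS[u]$ and
$$
P=(1+u^{1/2}Su^{1/2})^{-1},\quad P'=(1+v^{1/2}S'v^{1/2})^{-1},\quad r=\sqrt{uv/c},\quad\eta=\frac1{1+r^2},\quad\kappa=\frac r{1+r^2}.
$$
Since $\gamma\cS[\check v]^\vee=u$, formula \eqref{eq:EP} gives $EP=EP'=\eta$. Define the bounded centered elements
$$
D=\kappa^{-1/2}(P-\eta)\kappa^{-1/2},\qquad D'=\kappa^{-1/2}(P'-\eta)\kappa^{-1/2}.
$$
Using $\eta r=(1-\eta)/r=\kappa$ and $r+1/r=1/\kappa$, we compute
\begin{equation}\label{eq:fact}
c^{-1/2}Pu^{1/2}(1+cSS')v^{1/2}P'=PrP'+(1-P)r^{-1}(1-P')=\kappa^{1/2}(1+DD')\kappa^{1/2}.
\end{equation}

We invert $1+DD'$ in $L^2$. As $\eta-\eta^2=\kappa^2$, Lemma~\ref{lem:local}(ii) gives a constant $q<1$ such that
$$
E(D\kappa D)=\kappa^{-1}\big(\kappa^2-E[P(1-P)]\big)\le q\kappa,
$$
and likewise for $D'$. Consider $E[(D'D)^j\kappa(DD')^j]$. By Lemma~\ref{lem:free}, the middle factor $D\kappa D$ may be replaced by its image under $E$. Repeating this outwards bounds the expression by $q^{2j}\kappa$. Since $\kappa$ is a profile, $\sum_j(-DD')^j$ converges in $L^2$, and its sum is the inverse of $1+DD'$. By \eqref{eq:fact},
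\begin{equation}\label{eq:series}
(1+cSS')^{-1}=c^{-1/2}\sum_{j\ge0}v^{1/2}P'\kappa^{-1/2}(-DD')^j\kappa^{-1/2}Pu^{1/2}.
\end{equation}
Split $P'$ and $P$ into $\eta$ and a centered part. Every resulting word that contains a centered factor is alternating, so $E$ annihilates it. The same holds after multiplying \eqref{eq:series} on the right by $S$, because $Pu^{1/2}S=(1-P)u^{-1/2}$. We obtain
\begin{equation}\label{eq:sub}
E(1+cSS')^{-1}=r\eta^2/\kappa=\eta,\qquad E\big[(1+cSS')^{-1}S\big]=(1-\eta)/u .
\end{equation}

The left-hand sides do not involve $u$, so \eqref{eq:sub} determines first $\eta$ and then $u$. Thus $\Phi\circ\Phi$ fixes only one profile. It also fixes $\Phi(u)$, whence $\Phi(u)=u$. Therefore $s=\check u/\gamma$ is the unique solution of $s=\cS[\gamma\check s]$, and $\eta=1/(1+\gamma\rho s\check s)$. Inserting \eqref{eq:sub} in \eqref{eq:ultra} gives \eqref{eq:law}. The value does not depend on the ultrafilter, so the ordinary limit exists.
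\end{proof}

{\em The continuous channel.}
When $\tau=\infty$, the matrices above are no longer close to matrices of bounded bandwidth. We compare the nodes with a continuum instead. Regard $K$ as an integral operator on $L^2([0,1]^2)$ and let $T=mK^*K$. By symmetry, the next lemma also holds with $K$ and $K^*$ exchanged.

\begin{lem}\label{lem:cont}
Under assumption 1), $\|T\|=O(1)$ and $\tr(T|I-T|)=o(m)$. If also $m\eps\to\infty$, then for each $\delta>0$ the set $\{\omega':|K^*K(\omega,\omega')|>\delta\}$ has measure $o(1/n)$, uniformly in $\omega$.
\end{lem}

\begin{proof}
For fixed $x$ and $w$, $K$ is a restriction of the convolution with $e^{2\pi im\phi_\eps(x+w,b)}1_{|b|\le1}$. Since $\partial_b^2\phi_\eps\ge1/2$ for small $\eps$, van der Corput's lemma bounds the Fourier transform of this function by $Cm^{-1/2}$. Integrating over $x$ and $w$ gives $\|T\|=O(1)$.

Clearly $\tr T=m$. Let $0\le\vartheta\le1$ be smooth with compact support in $(0,1)$, acting by multiplication in $y$ or $z$. For $j\ge2$, with indices modulo $j$,
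$$
\frac1m\tr(mK^*\vartheta K\vartheta)^j=m^{j-1}\int e^{2\pi im\Theta}\prod_{l=1}^j\vartheta(y_l)\vartheta(z_l),\qquad
\Theta=\sum_l\big[\phi_\eps(x_l+w_l,y_l-z_l)-\phi_\eps(x_l+w_{l+1},y_l-z_{l+1})\big].
$$
Fix $y_1$, $z_1$ and all the $x_l,w_l$. As $\eps\to0$, $\Theta$ tends with all its derivatives to $\sum_ly_l(z_{l+1}-z_l)$. In the remaining $2j-2$ variables, this limit has the single critical point $y_l=y_1$, $z_l=z_1$. Its Hessian has determinant $\pm1$ and signature $0$.

For small $\eps$, $\Theta$ therefore has a single critical point in a fixed large ball, close to that one. Now $m\lambda\Theta$ is the alternating sum of the distances around a cycle of $2j$ nodes. This sum is stationary and equal to zero when all the nodes lie on the line through the two fixed ones. So the critical value is exactly $0$.

By stationary phase \cite[Thm.~7.7.5]{H90}, applied uniformly in the fixed variables, the normalized trace tends to $(\int\vartheta^j)^2$. It differs from $\frac1m\tr T^j$ by $O(\|K-\vartheta^{1/2}K\vartheta^{1/2}\|_{HS})$. Letting $\vartheta\uparrow1$ gives $\tr T^j=m+o(m)$. Hence $\tr T(I-T)^2=o(m)$, and the Cauchy--Schwarz inequality gives $\tr(T|I-T|)=o(m)$.

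For the last claim, let $\omega=(w,z)$ and $\omega'=(w',z')$, and fix $x$. By \eqref{eq:phi}, the $y$-derivative of $\phi_\eps(x+w,y-z)-\phi_\eps(x+w',y-z')$ is the affine function
$$
\frac{y-z}{1+\eps(x+w)}-\frac{y-z'}{1+\eps(x+w')}
$$
times a factor equal to $1+O(\eps^2)$ in $C^1$. The maximum modulus of this affine function on $[0,1]$ is of order $\Delta=|z-z'|+\eps|w-w'|$. So its modulus is at least $a\Delta$ outside an interval of length $O(a)$. One integration by parts gives $|K^*K(\omega,\omega')|\le C(a+1/(a^2m\Delta))$ for every $a\in(0,1)$. A value above $\delta$ thus forces $m\Delta\le C_\delta$. This confines $\omega'$ to a set of measure $O(1/(m^2\eps))=o(1/n)$.
\end{proof}

{\em Interpolation.}
Let $\Omega$ be the disjoint union of the two unit squares, with Lebesgue measure $\nu$. Let $h$ be the Hermitian kernel on $\Omega$ that equals $\sqrt{\gamma/n}\,K$ on receiver--transmitter pairs and vanishes on pairs from the same square. Write $h_\omega=h(\cdot,\omega)$. For a finite measure $\mu$ on $\Omega$, let $M$ be the operator with kernel $h$ on $L^2(\mu)$, and set
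$$
L(\mu)=\tfrac12\log\det(I+M^2),\quad
\alpha(\omega)=\langle h_\omega,(I+M^2)^{-1}h_\omega\rangle_\mu,\quad
W(\omega,\omega')=h(\omega,\omega')-i\langle h_\omega,(I+iM)^{-1}h_{\omega'}\rangle_\mu .
$$
If $\mu$ is the counting measure of the nodes, $L(\mu)$ is the mutual information for the kernel $K$.

As $M$ exchanges the two squares, $W(\omega,\omega)=-i\alpha(\omega)$ and $W(\omega',\omega)=\pm\overline{W(\omega,\omega')}$. Here and below, the sign is $-$ for two points of the same square and $+$ otherwise. Since $W(\cdot,\omega)=(I+iM)^{-1}h_\omega$ in $L^2(\mu)$,
\begin{equation}\label{eq:ward}
\int|W(\omega',\omega)|^2d\mu(\omega')=\alpha(\omega)\le\gamma\mu(\Omega)/n .
\end{equation}
The resolvent identity reads $W_{\mu'}-W_\mu=-i\int W_\mu(\cdot,\omega)W_{\mu'}(\omega,\cdot)\,d(\mu'-\mu)(\omega)$. Together with the rank-one determinant formula, it shows that adding a unit mass at $\omega'$ has the effect
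\begin{equation}\label{eq:add}
L\mapsto L+\log(1+\alpha(\omega')),\qquad\alpha(\omega)\mapsto\alpha(\omega)\pm\frac{|W(\omega',\omega)|^2}{1+\alpha(\omega')} .
\end{equation}
Similarly, the derivatives of $L$ and $\alpha(\omega)$ in the direction $\nu$ are $\int\alpha\,d\nu$ and $\int\pm|W(\omega',\omega)|^2d\nu(\omega')$.

Let $s$ be the constant of Theorem~\ref{thm:law}(b). It exists and is unique because one side of its equation decreases and the other increases. For $\theta\in[0,1]$, let
$$
\mu_\theta=\Pi_\theta+(1-\theta)ns\,\nu,
$$
where $\Pi_\theta$ is a Poisson process of intensity $\theta n\nu$, and write $\alpha_\theta$ for the corresponding $\alpha$. We use two formulas for a functional $f$ of polynomial growth, with $\nabla_\omega f=f(\Pi_\theta+\delta_\omega)-f(\Pi_\theta)$ \cite[Ch.~18--19]{LP17}:
\begin{equation}\label{eq:poi}
\frac d{d\theta}\EE f(\Pi_\theta)=n\int\EE\nabla_\omega f\,d\nu,\qquad\Var f(\Pi_\theta)\le\theta n\int\EE|\nabla_\omega f|^2d\nu .
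\end{equation}
The first gives $\frac d{d\theta}\frac1n\EE L(\mu_\theta)=\EE\int[\log(1+\alpha_\theta)-s\alpha_\theta]\,d\nu$. The integrand equals $\psi(s)-\psi(s(1+\alpha_\theta))$.

At $\theta=0$, put $b=\gamma s^2n/m$. Lemma~\ref{lem:cont} gives $L(\mu_0)=\log\det(I+bT)=m\log(1+b)+o(m)$. Under assumption 1) alone, we thus have
\begin{equation}\label{eq:sum}
\frac1n\EE I_n(\gamma)=2\psi(s)+\frac1\rho\log(1+\gamma\rho s^2)-\int_0^1\EE\int\psi\big(s(1+\alpha_\theta)\big)\,d\nu\,d\theta+o(1).
\end{equation}
Note that $\psi\ge0$, and that $\psi$ vanishes only at $1$.

\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
Let $\alpha^*=1/s-1$. We have $\psi(s(1+\alpha))\le|\alpha-\alpha^*|$ for $\alpha\ge0$, and $\EE\alpha_\theta\le2\gamma$. By dominated convergence, the integral in \eqref{eq:sum} tends to zero if
\begin{equation}\label{eq:goal}
\EE\|\alpha_\theta-\alpha^*\|_{L^1(\nu)}\to0\qquad\text{for each }\theta<1 .
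\end{equation}
This gives the formula for $\cI_{\rho,\infty}$. Since that formula is stationary in $s$, differentiating it in $\gamma$ gives \eqref{eq:law}. It remains to prove \eqref{eq:goal}.

On the transmit square, $\alpha_0(\omega)=\frac{\gamma s}m[T(I+bT)^{-1}](\omega,\omega)$. By Lemma~\ref{lem:cont}, $T(I+bT)^{-1}-T/(1+b)$ has trace norm $o(m)$, while $T(\omega,\omega)=m$. So $\alpha_0\to\gamma s/(1+\gamma\rho s^2)=\alpha^*$ in $L^1$, and likewise on the other square.

Next we show that $\Var\alpha_\theta(\omega)\to0$, uniformly in $\omega$ and in $\theta\le\theta_0<1$. By \eqref{eq:ward}, \eqref{eq:add} and \eqref{eq:poi},
\begin{equation}\label{eq:two}
n\int|W(\omega',\omega)|^2d\nu(\omega')\le\frac{\alpha_\theta(\omega)}{(1-\theta)s},\qquad
\Var\alpha_\theta(\omega)\le n\,\EE\int|W(\omega',\omega)|^4d\nu(\omega').
\end{equation}
Fix $\delta>0$ and put $\delta'=\delta^2/16\gamma$. By Bernstein's and Markov's inequalities, outside an event of exponentially small probability, $\mu_\theta(\Omega)\le4n$ and the pairs for which $\langle h_{\omega'},h_{\omega''}\rangle_{\mu_\theta}$ is farther than $\delta'$ from its mean have $\nu\otimes\nu$-measure at most $n^{-4}$. By Lemma~\ref{lem:cont}, for each $\omega'$ that mean exceeds $\delta'$ in modulus only for $\omega''$ in a set of measure $o(1/n)$.

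On the good event we use the Hal\'asz--Montgomery argument \cite{M71}. Let $f=(I+iM)^{-1}h_\omega$, so that $\|f\|^2\le4\gamma$, and let $U=\{\omega':|\langle h_{\omega'},f\rangle|>\delta\}$. Integrating $h_{\omega'}$ over $U$ with suitable phases and applying the Cauchy--Schwarz inequality gives
$$
\delta^2\nu(U)^2\le4\gamma\iint_{U\times U}|\langle h_{\omega'},h_{\omega''}\rangle|\,d\nu\,d\nu
\le4\gamma\Big[2\delta'\nu(U)^2+4\gamma\big(\nu(U)\,o(1/n)+n^{-4}\big)\Big].
$$
Hence $\nu(U)=o(1/n)$. Outside $U$, $|W(\cdot,\omega)|\le2\delta$ for large $n$. Everywhere and on every event, $|W|\le\sqrt{\gamma/n}+\gamma\mu_\theta(\Omega)/n$, which has bounded moments. So \eqref{eq:two} gives $\Var\alpha_\theta(\omega)\le C\delta^2+o(1)$, with $\delta$ arbitrary.

Finally, \eqref{eq:add} and \eqref{eq:poi} give
$$
\frac d{d\theta}\EE\alpha_\theta(\omega)=n\,\EE\int\pm|W(\omega',\omega)|^2\Big(\frac1{1+\alpha_\theta(\omega')}-s\Big)d\nu(\omega').
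$$
Integrate the modulus over $\omega$. Using the symmetry of $|W|$, the first bound in \eqref{eq:two}, and $\alpha\,|\frac1{1+\alpha}-s|\le|\alpha-\alpha^*|$, we get
$$
\Big\|\frac d{d\theta}\EE\alpha_\theta\Big\|_{L^1}\le\frac{\EE\|\alpha_\theta-\alpha^*\|_{L^1}}{(1-\theta)s}\le\frac{\|\EE\alpha_\theta-\alpha^*\|_{L^1}+o(1)}{(1-\theta_0)s},\qquad\theta\le\theta_0 .
$$
Gronwall's lemma and the variance bound now yield \eqref{eq:goal}.
\end{proof}

{\em Counting the degrees of freedom.}
For finite $\tau$ we need a completeness property. For pure exponentials on an interval, such results come from Beurling--Malliavin theory \cite{SU97}. We give a direct argument that covers the vectors $e_k$.

\begin{lem}\label{lem:complete}
Let $\tau<\infty$ and $z\in[0,1]$, and let $\Sigma\subset[0,1]$ have measure $|\Sigma|<\rho$. Almost surely, the restrictions of the $e_k$ span a dense subspace of $L^2(\Sigma)$.
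\end{lem}

\begin{proof}
Restrict all vectors to $\Sigma$. Completeness is invariant under translations of the Poisson process, so it has probability $0$ or $1$. Suppose that it fails almost surely. If $f\ne0$ is orthogonal to all the $e_k$, then for each $w$ the function $t\mapsto\langle e^z_{t,w},f\rangle$ is real analytic and not identically zero. So $e^z_{t,w}$ lies outside the closed span for almost every $(t,w)$. By Mecke's formula \cite[Thm.~4.1]{LP17}, the other points of a Poisson process, seen from one of its points, form a Poisson process with the same intensity. Hence almost surely every $e_k$ is at a positive distance $d_k$ from the span of the others.

For $\theta>0$, let $P=(1+\theta\sum_ke_ke_k^*)^{-1}$ on $L^2(\Sigma)$. Testing against the component of $e_k$ orthogonal to the other vectors gives $\langle e_k,Pe_k\rangle\ge d_k^2/(1+\theta d_k^2)$. The $\chi_p$ form a Parseval frame of $L^2(\Sigma)$, so stationarity gives
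$$
|\Sigma|\ge\theta\,\EE\sum_k|\langle e_k,P^{1/2}\chi_0\rangle|^2=\theta\,\EE\sum_{0\le t_k<1}\sum_p|\langle P^{1/2}e_k,\chi_p\rangle|^2\ge\EE\sum_{0\le t_k<1}\frac{\theta d_k^2}{1+\theta d_k^2}.
$$
As $\theta\to\infty$, the right-hand side tends to $\rho$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dof}]
The first equality follows by dominated convergence, as $\sigma_{\rho,\tau}$ has a finite mean.

If $\tau=\infty$, the mass of $(0,\infty)$ is $\lim_{\gamma\to\infty}(1-s)$, and $1-s\le\min(1,1/\rho)$. Either $s\to0$, or $\gamma s^2\to\infty$ and $1-s\to1/\rho$. In both cases the limit is $\min(1,1/\rho)$.

Let $\tau<\infty$. Let $p$ and $p'$ be the range projections of $S$ and $S'$, and let $\rk$ denote the trace of the range projection. By \eqref{eq:ultra}, the mass of $(0,\infty)$ is $\rk(p'p)/\rho$. It is at most $1$ and at most $1/\rho$. So it suffices to show that $\rk(p'p)\ge\beta$ for every $\beta<\min(1,\rho)$.

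Let $a\in\cB$ be the indicator of the set where the fractional part of $y+z$ is below $\beta$. All horizontal and vertical sections of this set have measure $\beta$. By Lemma~\ref{lem:complete}, $p$ and $p'$ are injective on the range of $a$. Hence $ap$ has dense range in that of $a$, and $\rk(p'ap)=\beta$.

For $\zeta\in\mathbb C$, put $a_\zeta=a+\zeta(1-a)$ and $\Lambda(\zeta)=\varphi(\log(1+c\,|p'a_\zeta p|^2))$. For matrices, $\det(I+cX^*X)$ is a positive combination of the squared moduli of the minors of $X$, by the Cauchy--Binet expansion used in \cite{DLP13}. Its logarithm is thus subharmonic when $X$ is affine in $\zeta$. The normalized functions are equicontinuous, so $\Lambda$ is subharmonic too.

If $|\zeta|=1$, then $a_\zeta$ is a unitary of the commutative algebra $\cB$. So $a_\zeta pa_\zeta^*$ has the same moments $E(b_0pb_1\cdots pb_j)$, $b_i\in\cB$, as $p$. By Lemma~\ref{lem:free}, it also has the same joint moments with $p'$. Therefore $\Lambda$ is constant on the unit circle, and $\Lambda(0)\le\Lambda(1)$. Dividing by $\log c$ and letting $c\to\infty$ gives $\beta=\rk(p'ap)\le\rk(p'p)$.
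\end{proof}

\section{Discussion}\label{sec:discuss}
We can now say when $G$ is a faithful substitute for $H$. The parameter $\tau$ compares the depth $\sqrt A$ of a cluster with the depth of focus $\lambda d^2/A$ of the opposite one. A cluster contains about $m\max(1,\tau)$ resolution cells, although there are only $m$ modes. For finite $\tau$, a node shares its cell with another node with positive probability. For $\tau=\infty$ this probability vanishes. The matrix $G$ ignores depth, so it cannot see the difference.

\begin{thm}\label{thm:comp}
Let $\rho\in(0,\infty)$.

(a) For every finite $\tau$ and every $\gamma>0$, $\cI_{\rho,\tau}(\gamma)<\cI_{\rho,\infty}(\gamma)$.

(b) For every $\tau\in(0,\infty]$, $\sigma_{\rho,\tau}\ne\sigma_{\rho,0}$.
\end{thm}

\begin{proof}
(a) Take geometries satisfying 1) and 2) with the given $\tau$. We bound the integral in \eqref{eq:sum} from below. Fix a transmitter position $\omega=(w,z)$ and a small $\delta>0$. Let $U$ be the set of transmitter positions with $|w'-w|\le\delta$ and $|z'-z|\le\delta/m$. Then $n\nu(U)$ lies between two positive constants.

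The phase of $K$ has $z$-derivative $O(m)$ and $w$-derivative $O(m\eps)=O(1)$. So $\|h_\omega-h_{\omega'}\|_\mu=O(\delta)$ whenever $\omega'\in U$ and $\mu(\Omega)\le4n$. Both $\alpha(\omega')$ and $|W(\omega',\omega)|$ then equal $\alpha+O(\delta)$, where $\alpha=\alpha(\omega)\in[0,4\gamma]$. By \eqref{eq:add}, adding a node at $\omega'$ turns $\alpha$ into $\alpha'=\alpha/(1+\alpha)+O(\delta)$.

The numbers $\alpha$ and $\alpha/(1+\alpha)$ cannot both equal $1/s-1>0$. By compactness, for $\delta$ small enough there is a constant $c_0>0$ with
$$
\psi(s(1+\alpha))+\psi(s(1+\alpha'))\ge c_0 .
$$
Apply this with $\mu$ equal to $\mu_\theta$ minus its Poisson points in $U$, which has mass at most $4n$ with probability tending to one. For $\theta\in[1/2,1]$, the events that $U$ contains no Poisson point and that it contains exactly one are independent of $\mu$, and both have probability bounded below. Hence $\EE\psi(s(1+\alpha_\theta(\omega)))$ is bounded below by a positive constant, uniformly in $\omega$ and in these $\theta$. Now \eqref{eq:sum} gives (a).

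(b) For $\tau=\infty$, use (a). For finite $\tau$, \eqref{eq:ultra} gives $\int\xi^4d\sigma_{\rho,\tau}=\rho^{-5}\varphi((SS')^4)$. By Lemma~\ref{lem:free} and the moment--cumulant formula \cite[Ch.~9]{MS17}, this trace is a sum over the non-crossing partitions of the four copies of $S$. A quantity of order four occurs only in the two extreme terms, through $\rho^4\varphi(S^4)$ and $\rho^4\varphi(S'^4)$. Everything else is built from $ES^j$ and $ES'^j$ with $j\le3$. By Lemma~\ref{lem:local}(i), these are constants that do not depend on $\tau$. Consequently,
$$
\int\xi^4d\sigma_{\rho,0}-\int\xi^4d\sigma_{\rho,\tau}=2\rho\,\big(\Xi(0)-\Xi(\tau)\big)>0\qquad\text{for }\tau>0 .\qedhere
$$
\end{proof}

The value $\Xi(0)=2/3$ is the familiar weight of the first crossing partition for Vandermonde matrices \cite{RD09}.

Passing to subsequences, we conclude that under assumption 1), $dH$ and $G$ have the same limiting spectrum if and only if $d\gg A^{3/4}/\sqrt\lambda$. If instead $\sqrt A\ll d\ll A^{3/4}/\sqrt\lambda$, then at every fixed SNR, $G$ underestimates the mutual information by a positive amount per node. For orientation, the numerical example of \cite{DLP13} has $A^{3/2}/\lambda d^2\approx111$.

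Claim~2 of \cite{DLP13} compares the two log-determinants at an SNR of order $n$, which is a coarser test. Under our assumptions it is true when $\rho\le1$. Indeed, Theorem~\ref{thm:dof} shows that neither limit law then has an atom at zero. Together with the trace bound, this makes both log-determinants $(1+o(1))\,n\log n$ with high probability. We make no assertion about that claim for $\rho>1$.

\section{Conclusion and perspectives}
For distant square clusters with nodes and modes in fixed proportion, we have determined the limiting spectra of the line-of-sight channel and of the random Fourier matrix \eqref{eq:G}. The degrees of freedom depend only on $n$ and $m$. The spectrum also depends on the depth of the clusters, and it changes character at $d\asymp A^{3/4}/\sqrt\lambda$.

Three questions remain. For finite $\tau$, the cell problem \eqref{eq:cell} characterizes the law, but we do not have it in closed form. We expect $\cI_{\rho,\tau}(\gamma)$ to increase with $\tau$, and have proved only that its maximum is at $\tau=\infty$. Finally, \eqref{eq:sand} locates the cooperative capacity within one bit per node, and its exact limit under per-node power constraints is not determined here.

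\end{document}
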